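\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{tikz}
\usepackage[scale=0.8]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{Safe decentralization in composite congestion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how an atomic splittable player can divide her stock among autonomous deputies when she knows her opponents' weights but not the arc costs. A division is \emph{safe} for a class of cost functions if no costs in that class make it raise her equilibrium cost. On two parallel arcs with convex, strictly increasing and continuously differentiable costs, the $k$-th largest atomic player can safely divide her stock, in any proportions, among at most $k^2$ atomic deputies. For the smallest atomic player nothing else is safe. More generally, the safe divisions are determined exactly in every acyclic network with one origin, one destination and at least two paths. A nontrivial one exists if and only if some atomic opponent is at least as heavy as the player and the network is a series of binary choices (for convex costs) or is series-parallel (for affine costs). Finally, on three parallel arcs with convex costs, decentralization can strictly benefit every player. This answers a question of Wan.
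\end{abstract}
\medskip

\textbf{Keywords}~~ routing, decentralization, unknown costs, series-parallel network, composite congestion game

\section{Introduction}
This paper determines the ways in which a player of a routing game with one origin and one destination can decentralize with no risk of losing, whatever the convex or affine arc costs turn out to be.

In a composite congestion game, atomic players, who split stocks of positive weight among paths, share a network with nonatomic players. Wan 2016 \cite{Wan16} allows an atomic player to \emph{decentralize}: she hands her stock to deputies, atomic or nonatomic, each of whom minimizes his own cost, and she pays the total. The deputies disregard the congestion they cause one another. This is wasteful, but it may drive the opponents off the cheap paths. For two parallel arcs, Wan proves that an optimal decentralization exists, that it is worth as much as Stackelberg leadership, and that it can be chosen \emph{single-atomic}, that is, with at most one atomic deputy.

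That strategy is tuned to the cost functions. However, a carrier that sets up independent subsidiaries keeps them for years, while road conditions change daily. The subsidiaries adapt their routes, but their number and sizes stay fixed. One may therefore ask which decentralization strategies are \emph{safe}, in the sense that they do at least as well as not decentralizing for all cost functions at once.

Consider for instance two atomic players of weight $1$, and two parallel arcs with costs $c_1(\xi)=\xi$ and $c_2(\xi)=\xi+b$, where $0<b\le1$. If one player appoints $n$ atomic deputies of equal weight, her cost is
\[
1+\frac b2-\frac{n\,b^2}{2(n+2)^2}.
\]
For every $b$ in this range, she gains with two or three deputies, breaks even with four, and loses with five or more. When $b=1$, an optimal single-atomic strategy gives $\frac34$ to an atomic deputy and $\frac14$ to nonatomic ones. If $b$ then falls to $\frac14$, this strategy costs $1+\frac b2$, which is worse than not decentralizing. By contrast, it will be shown that no division among at most four atomic deputies can hurt her, for any pair of convex costs.

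Let the \emph{rank} $k$ of an atomic player be the number of atomic players at least as heavy as she is, herself included. Throughout, networks are acyclic with at least two paths, all players have the same origin and destination, and costs are convex, strictly increasing and continuously differentiable. The results are the following.

(i) On two parallel arcs, every division among at most $k^2$ atomic deputies is safe. This \emph{square rule} extends to binary choices placed in series and, for affine costs, to all series-parallel networks (Theorem~\ref{thm:square}).

(ii) For every network and every profile of players, the safe strategies are characterized exactly, both for convex and for affine costs. Outside the networks named in (i) for the respective class of costs, only the trivial strategy is safe (Theorem~\ref{thm:class}). A strategy with nonatomic deputies is never safe, and for the lightest atomic player the square rule is exact (Corollary~\ref{cor:exact}).

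(iii) On three parallel arcs, decentralization can strictly lower the cost of every player. In series-parallel networks with affine costs it never benefits an opponent (Theorem~\ref{thm:opp}).

Section~\ref{sec:model} gives the model. Section~\ref{sec:safe} states the results on safe strategies, and Section~\ref{sec:impact} those on the opponents. Section~\ref{sec:disc} discusses their scope. All proofs are in Section~\ref{sec:proofs}.

\subsection*{Related literature}
The model of decentralization is that of Wan 2016 \cite{Wan16}, where the costs are known when the deputies are chosen. That paper proves that the opponents never gain on two parallel arcs, and leaves open whether this persists in larger networks. Sorin and Wan 2013 \cite{SW13} study delegation with integer weights.

The reverse operation, collusion, has mainly been studied through the social cost (Hayrapetyan et al.\ 2006 \cite{HTW06}, Cominetti et al.\ 2009 \cite{CCS09}, Bhaskar et al.\ 2010 \cite{BFH10}). Examples in which it hurts the colluding players appear in \cite{CCS09} and in Wan 2012 \cite{Wan12}. Huang 2013 \cite{Huang13} shows that collusion cannot raise the social cost when costs are affine and the network is ``well-designed'', and that it can if either hypothesis is dropped. The layer-by-layer construction of equilibria in Lemma~\ref{lem:layers} is close in spirit to Huang's flow-augmenting algorithm and to the nested flows of \cite{BFH10}. The use of embedded subnetworks to delimit a property of equilibria follows Milchtaich 2006 \cite{Mil06}.

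The square has an antecedent in industrial organization. In a symmetric linear Cournot market with $k$ firms, a firm that splits into $n$ divisions earns a profit proportional to $n/(n+k)^2$, so it does not lose if and only if $n\le k^2$. This is the merger calculation of Salant et al.\ 1983 \cite{SSR83} read backwards; see also Baye et al.\ 1996 \cite{BCJ96}. For nonlinear demand, the profitability of a merger depends on the curvature of demand (Cheung 1992 \cite{Che92}, Faul\'i-Oller 1997 \cite{FO97}). Lemma~\ref{lem:layers} reduces series-parallel games with affine costs to linear Cournot markets with capacities. For convex costs a different argument is needed, and it shows that the same bound is valid for all curvatures and for unequal deputies.

\section{Model and preliminary results}\label{sec:model}
\subsection{Networks and composite equilibria}
A \emph{network} $G$ is a finite acyclic directed multigraph with an origin $O$ and a destination $D$, in which every node and arc lies on a path from $O$ to $D$. ``Path'' means such a path unless stated otherwise. The network in which the game is played has at least two paths.

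A network is \emph{series-parallel} if it can be built from single arcs by series and parallel compositions. It is a \emph{binary chain} if it is a series composition of blocks, each of which is a single arc or consists of two directed paths sharing only their ends (Figure~\ref{fig:nets}).

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=latex,v/.style={draw,circle,inner sep=1pt,minimum size=13pt,font=\scriptsize}]
\node[v] (a) at (0,0) {$O$}; \node[v] (b) at (1.6,0) {};
\node[v] (c) at (2.7,0) {}; \node[v] (d) at (4.3,0) {$D$};
\draw[->] (a) to[bend left=35] (b); \draw[->] (a) to[bend right=35] (b);
\draw[->] (b)--(c);
\draw[->] (c) to[bend left=35] (d); \draw[->] (c) to[bend right=35] (d);
\node[v] (e) at (5.8,0) {$O$}; \node[v] (f) at (8.3,0) {$D$};
\draw[->] (e) to[bend left=40] (f); \draw[->] (e)--(f); \draw[->] (e) to[bend right=40] (f);
\node[v] (o) at (9.8,0) {$O$}; \node[v] (p) at (11.3,0.8) {$A$};
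\node[v] (q) at (11.3,-0.8) {$B$}; \node[v] (r) at (12.8,0) {$D$};
\draw[->] (o)--(p); \draw[->] (o)--(q); \draw[->] (p)--(q);
\draw[->] (p)--(r); \draw[->] (q)--(r);
\end{tikzpicture}
\caption{A binary chain, three parallel arcs, and the Wheatstone network.}\label{fig:nets}
\end{figure}

There are nonatomic players of total weight $T^0\ge0$ and $N\ge1$ atomic players of weights $T^1,\dots,T^N>0$. The total weight is $M$. Each unit on arc $r$ pays $c_r(\xi_r)$, where $\xi_r$ is the load of the arc.

\begin{assumption}\label{as:cost}
Each $c_r$ is convex, strictly increasing and continuously differentiable on an open interval containing $[0,M]$, and is nonnegative on $[0,M]$.
\end{assumption}

In particular $c_r'>0$ on $[0,M]$. \emph{Convex costs} are those satisfying Assumption~\ref{as:cost}. \emph{Affine costs} are those of the form $b_r+d_r\xi$ with $b_r\ge0$ and $d_r>0$.

Atomic player $i$ distributes her stock over the paths, thereby sending $x^i_r$ on arc $r$, and pays $\sum_r x^i_rc_r(\xi_r)$. A flow is a \emph{composite equilibrium} (CE) if the nonatomic players use only cheapest paths and each atomic player minimizes her cost given the others' flows. By convexity, the latter means that player $i$ uses only paths $\pi$ minimizing her marginal cost
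\[
\sum_{r\in\pi}\bigl[c_r(\xi_r)+x^i_r\,c_r'(\xi_r)\bigr].
\]
A CE always exists \cite{Har88}. Three facts about uniqueness will be used.

(a) On parallel arcs with convex costs, the CE is unique (\cite{RS07}; see \cite[Theorem 2.2]{Wan12}).

(b) In a binary chain, the equilibrium conditions separate across blocks, and each branch of a block acts as one arc whose cost is the sum of the costs along it. The equilibrium costs are thus unique. They are sums of equilibrium costs of two-arc games, plus a fixed charge per unit for the single arcs.

(c) With costs $b_r+d_r\xi$, $d_r\ge0$, in any network, the equilibrium conditions are the first-order conditions for minimizing the convex function $\sum_r\bigl[b_r\xi_r+\frac{d_r}2\bigl(\xi_r^2+\sum_{i\ge1}(x^i_r)^2\bigr)\bigr]$. Hence the load and the atomic flows are unique on every arc with $d_r>0$.

\subsection{Decentralization strategies}
The decentralizing player is player $N$. Her weight and her rank are
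\[
m=T^N,\qquad k=\#\{i\in\{1,\dots,N\}: T^i\ge m\}.
\]
A \emph{strategy} $\alpha=(\alpha^0,\alpha^1,\dots,\alpha^n)$ replaces her by nonatomic deputies of total weight $\alpha^0\ge0$ and by $n\ge0$ atomic deputies of weights $\alpha^1,\dots,\alpha^n>0$, with $\sum_{i=0}^n\alpha^i=m$. The resulting game is $\Gamma(\alpha)$, and $U(\alpha)$ is the total cost of the deputies at a CE of this game.

A strategy is \emph{purely atomic} if $\alpha^0=0$, and \emph{single-atomic} if $n\le1$. The \emph{trivial} strategy $\ba=(0,m)$ amounts to not decentralizing. For $t,h\ge0$, put
\[
P_\alpha(t)=\alpha^0+\sum_{i=1}^n\min(\alpha^i,t),\qquad
Y(t)=\sum_{j=1}^{N-1}(T^j-t)_+,\qquad V(t,h)=Y(t)-Y(h).
\]
Note that $\min(m,t)=P_{\ba}(t)\le P_\alpha(t)\le m$, and that $Y$ is convex and non-increasing.

Call $\alpha$ \emph{finer} than $\ta$ if $P_\alpha\ge P_{\ta}$. This holds if $\alpha$ is obtained by subdividing deputies of $\ta$. It also holds if both are purely atomic, the deputies of $\alpha$ have equal weights, and they are at least as numerous as those of $\ta$.

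\subsection{Safe strategies}
Fix the network and the players' weights. Strategy $\alpha$ is \emph{safe for convex costs} if $U(\alpha)\le U(\ba)$ for all convex costs, whichever CEs are played in the two games. \emph{Safe for affine costs} is defined in the same way.

Equilibrium selection plays no role in the results. Whenever a nontrivial strategy is proved safe, the equilibrium costs are unique. Whenever a strategy is proved unsafe, costs are found for which every CE of $\Gamma(\alpha)$ is strictly worse for player $N$ than every CE of $\Gamma(\ba)$. The trivial strategy is safe by convention.

\section{Safe decentralization}\label{sec:safe}
\subsection{The square rule}
The first theorem compares two strategies without reference to the cost functions.

\begin{theorem}\label{thm:square}
Suppose that $G$ is a binary chain with convex costs, or a series-parallel network with affine costs. Let $\alpha$ and $\ta$ be purely atomic strategies with $n$ and $\tilde n$ deputies. If $\alpha$ is finer than $\ta$ and $n\tilde n\le k^2$, then $U(\alpha)\le U(\ta)$.

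In particular, every purely atomic strategy with at most $k^2$ deputies is safe for the corresponding class of costs.
\end{theorem}

It follows that, in these settings, dividing the stock equally among $k$ deputies is at least as good as any other purely atomic strategy with at most $k$ deputies. To apply the theorem, player $N$ needs only a lower bound on her rank.

The rank matters for the following reason. On two arcs, if player $N$ uses the expensive arc, then so do her $k-1$ opponents of at least equal weight. When her deputies move to the cheap arc, all these opponents give way. Convexity has two opposite effects: the opponents give way more readily, but the cost of the cheap arc rises faster. Lemma~\ref{lem:compare} weighs one against the other.

The theorem also separates decentralization from Stackelberg leadership, although the two have the same value on two arcs with known costs \cite{Wan16}. A flow fixed before the costs are known can always lose, since it may use an arc that turns out to be prohibitively expensive.

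\subsection{Characterization of the safe strategies}
Consider two conditions on a strategy $\alpha$, in which $p$ stands for $P_\alpha(t)$. The first is that, for all $t\in(0,m)$,
\begin{equation}\label{eq:A}\tag{A}
\bigl(\sqrt p-\sqrt t\,\bigr)^2\le V\bigl(t,\sqrt{pt}\,\bigr).
\end{equation}
The second is that, whenever $0<t<h<p$,
\begin{equation}\label{eq:C}\tag{C}
\frac{(p-h)(h-t)}{h}\le V(t,h)+\frac{Y(h)}{m-h+Y(h)}\,\bigl(p+t-2h-V(t,h)\bigr)_+ .
\end{equation}

\begin{theorem}\label{thm:class}
Fix a network $G$ with at least two paths, a profile of players, and a nontrivial strategy $\alpha$.

1. Strategy $\alpha$ is safe for affine costs if and only if $G$ is series-parallel, $\alpha$ is purely atomic, and \eqref{eq:A} holds.

2. Strategy $\alpha$ is safe for convex costs if and only if $G$ is a binary chain, $\alpha$ is purely atomic, and \eqref{eq:C} holds.
\end{theorem}

Neither condition involves the network or $T^0$. A safe strategy thus remains safe when the volume of nonatomic traffic is also unknown.

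\begin{corollary}\label{cor:exact}
In either setting of Theorem~\ref{thm:square}, the following hold.

1. Every safe strategy is purely atomic and has at most $N^2$ deputies. In particular, no nontrivial single-atomic strategy is safe.

2. If no atomic player is lighter than player $N$, the safe strategies are exactly the purely atomic ones with at most $N^2$ deputies.

3. A nontrivial safe strategy exists if and only if $k\ge2$. In that case the equal division among $k$ deputies is safe and is strictly profitable for some affine costs, so that not decentralizing is weakly dominated.
\end{corollary}

For the lightest atomic player on two arcs, safety for affine costs therefore implies safety for convex costs. This fails in general. Let $m=300$, let the atomic opponents have weights $300$, $15$ and $15$, and let $\alpha$ have one deputy of weight $285$ and fifteen of weight $1$. With $g=\sqrt{pt}$, condition \eqref{eq:A} reads $(g/t-1)(g-t)\le V(t,g)$. For $t\le5$ one has $g\le\min(4t,10)$ and $V(t,g)=3(g-t)$. For $5\le t<300$ one has $g\le2t$ and $V(t,g)\ge g-t$. So \eqref{eq:A} holds. But for $h=3t$ and $t\to0$, the left and right sides of \eqref{eq:C}, divided by $t$, tend to $\frac{182}{21}$ and $\frac{181}{21}$ respectively.

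\section{Impact of decentralization on the opponents}\label{sec:impact}
On two parallel arcs, decentralization never lowers an opponent's cost \cite{Wan16}. The tools used for Theorem~\ref{thm:class} give an extension of this fact for affine costs, and show that it fails for convex costs once a third arc is added.

\begin{theorem}\label{thm:opp}
1. In a series-parallel network with affine costs, no strategy of player $N$ gives an opponent a lower cost than the trivial strategy does.

2. Suppose that $G$ consists of three parallel arcs, that $T^0=0$, and that at least two opponents have the largest weight among all atomic players. For every nontrivial purely atomic strategy $\alpha$, there are convex costs, two affine and one quadratic, for which player $N$ and each of her opponents pay strictly less under $\alpha$ than under $\ba$.
\end{theorem}

For example, with three players of equal weight, all three may gain when one of them splits in half. The split raises the marginal cost of the heaviest players on the two main arcs. They then divert some flow to the third arc, and each benefits from the diversion made by the other.

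\section{Discussion and perspectives}\label{sec:disc}
Ignorance of the costs changes the form of a sensible decentralization. On two arcs with known costs, one atomic deputy and a mass of nonatomic ones are enough. With unknown costs, any mass of nonatomic deputies is a risk. They stay on the cheap arc however small its advantage, whereas atomic deputies moderate their behaviour as that advantage shrinks.

The negative results need little nonlinearity. They use only affine costs in networks that are not series-parallel. In series-parallel networks other than binary chains, they use affine costs and at most one quadratic with nonnegative coefficients.

Several questions are not settled here. The losses constructed in Lemmas~\ref{lem:three} and~\ref{lem:wheat} are small, and the largest loss that a strategy obeying the square rule can cause in those networks is not determined. The safe strategies for other classes of costs, such as $b_r+d_r\xi^4$, are not characterized. Games with several origin--destination pairs and networks with directed cycles are not treated.

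\section{Auxiliary results and the proofs}\label{sec:proofs}
\subsection{Two parallel arcs with convex costs}
Given loads with $\xi_1+\xi_2=M$, put
\[
d_r=c_r'(\xi_r),\qquad \Delta=c_2(\xi_2)-c_1(\xi_1),\qquad \theta=\frac{d_1}{d_1+d_2},\qquad t=\frac{\Delta}{d_1},
\]
and call $t$ the \emph{threshold}. As $\xi_2$ increases, $\Delta$ increases strictly and $\theta$ does not increase. Where $\Delta>0$, the threshold increases strictly.

\begin{lemma}\label{lem:flows}
A flow is a CE if and only if the nonatomic players use only cheapest arcs and each atomic player, of weight $w$, sends on arc $2$ the point of $[0,w]$ nearest to $\theta(w-t)$. In particular, loads with $\Delta>0$ are the equilibrium loads of $\Gamma(\alpha)$ if and only if
\begin{equation}\label{eq:load}
\xi_2=\theta\bigl(m-P_\alpha(t)+Y(t)\bigr),
\end{equation}
and in that case
\begin{equation}\label{eq:cost}
U(\alpha)=m\,c_1(\xi_1)+\theta\bigl(m-P_\alpha(t)\bigr)\Delta .
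\end{equation}
\end{lemma}
\begin{proof}
If the player sends $y$ on arc 2, her marginal cost there exceeds that on arc 1 by $\Delta+yd_2-(w-y)d_1=(d_1+d_2)(y-\theta(w-t))$. This gives the first statement. When $\Delta>0$ she sends $\theta(w-t)_+$, the nonatomic players use arc 1, and $\sum_{i\ge1}(\alpha^i-t)_+=m-P_\alpha(t)$.
\end{proof}

The next lemma replaces the two unknown cost functions by three numbers.

\begin{lemma}\label{lem:compare}
Let $\alpha$ and $\ta$ be purely atomic, with $\alpha$ finer than $\ta$. Suppose that $U(\alpha)>U(\ta)$ for some convex costs on two parallel arcs. Then there are numbers $0<t<\tau\le h<m$ such that, with $p=P_\alpha(t)$ and $\tilde p=P_{\ta}(h)$,
\begin{equation}\label{eq:E}
E:=p-\tilde p-V(t,h)-(\tau-t)\ge0
\end{equation}
and
\begin{equation}\label{eq:loss}
\frac{pt}{\tau}<\tilde p+sE,\qquad\text{where } s=\frac{m-\tilde p}{m-\tilde p+Y(h)} .
\end{equation}
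\end{lemma}
\begin{proof}
Quantities at the CE of $\Gamma(\ta)$ carry a tilde, except for its threshold, which is called $h$. Those at the CE of $\Gamma(\alpha)$ carry none, and its threshold is $t$. Number the arcs so that $\tilde\Delta\ge0$.

\emph{Step 1: $\Delta>0$ and $\xi_2<\tilde\xi_2$.} Suppose that $\tilde\Delta=0$. Every atomic player then sends the fraction $\tilde\theta$ of her stock on arc 2. If the deputies of $\alpha$ do the same, the loads are unchanged and the flow is a CE of $\Gamma(\alpha)$. This gives $U(\alpha)=U(\ta)$, a contradiction. Hence $\tilde\Delta>0$.

If $\Delta\le0$, then $\xi_2<\tilde\xi_2$ and $\theta\ge\tilde\theta$. But Lemma~\ref{lem:flows} then gives $\xi_2\ge\theta(M-T^0)\ge\tilde\theta(M-T^0)\ge\tilde\xi_2$. Hence $\Delta>0$, and \eqref{eq:load} and \eqref{eq:cost} hold at both equilibria.

If $\xi_2>\tilde\xi_2$, then $t>h$ and $\theta\le\tilde\theta$, so \eqref{eq:load} and $P_\alpha\ge P_{\ta}$ give $\xi_2\le\tilde\xi_2$. If $\xi_2=\tilde\xi_2$, then $t=h$, \eqref{eq:load} gives $p=\tilde p$, and \eqref{eq:cost} gives $U(\alpha)=U(\ta)$. Therefore $\delta:=\tilde\xi_2-\xi_2>0$. Consequently $0<t<h$, $\tilde d_1\le d_1$, and $\rho:=\tilde\theta/\theta\le1$.

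\emph{Step 2: the number $\tau$.} Put $\tau=t+\delta/\theta$. By \eqref{eq:load},
\[
\tau-t=\rho\bigl(m-\tilde p+Y(h)\bigr)-\bigl(m-p+Y(t)\bigr),
\]
so that $E=(1-\rho)(m-\tilde p+Y(h))\ge0$. It follows that $\tilde p<p\le m$, whence $h<m$. It also follows that $sE=(1-\rho)(m-\tilde p)$.

Let $u=c_1(\xi_1)-c_1(\tilde\xi_1)$ and $v=c_2(\tilde\xi_2)-c_2(\xi_2)$, so that $\tilde\Delta=\Delta+u+v$. By convexity,
\begin{equation}\label{eq:uv}
\tilde d_1\delta\le u\le d_1\delta,\qquad v\ge d_2\delta .
\end{equation}
Since $\tilde d_1\le d_1$,
\[
h=\frac{\Delta+u+v}{\tilde d_1}\ge t+\delta+\frac{d_2}{d_1}\delta=\tau .
\]

\emph{Step 3: the costs.} Let $S=\Delta+u/\theta$. By \eqref{eq:uv}, $ud_2\le vd_1$, so $u/\theta\le u+v$ and $S\le\tilde\Delta$. Also by \eqref{eq:uv}, $S\le d_1\tau$, so $\Delta=d_1t\ge tS/\tau$. As $m-pt/\tau\ge0$,
\[
mu+\theta(m-p)\Delta=\theta(mS-p\Delta)\le\theta\Bigl(m-\frac{pt}\tau\Bigr)S\le\theta\Bigl(m-\frac{pt}\tau\Bigr)\tilde\Delta .
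\]
Finally, \eqref{eq:cost} gives
\[
0<U(\alpha)-U(\ta)=mu+\theta(m-p)\Delta-\rho\theta(m-\tilde p)\tilde\Delta
\le\theta\tilde\Delta\Bigl(\tilde p+sE-\frac{pt}\tau\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:square}
Theorem~\ref{thm:square} holds on two parallel arcs with convex costs.
\end{lemma}
\begin{proof}
If $k=1$, both strategies are trivial. Let $k\ge2$, suppose that $U(\alpha)>U(\ta)$, and take $t,\tau,h$ from Lemma~\ref{lem:compare}. There are $k-1$ opponents of weight at least $m>h$, and $\tilde p\ge h$. Hence
\[
V(t,h)\ge(k-1)(h-t),\qquad Y(h)\ge(k-1)(m-\tilde p).
\]
The second inequality gives $s\le1/k$. The first, together with \eqref{eq:E}, gives
\begin{equation}\label{eq:star}
\tilde p+E+(k-1)h\le p+kt-\tau .
\end{equation}
To contradict \eqref{eq:loss}, it suffices to show that $\tilde p+E/k\le pt/\tau$.

Suppose first that $p\le k\tau$. Since $h\ge\tau$, \eqref{eq:star} yields
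\[
\tilde p+E\le p-k(\tau-t)\le p-\frac p\tau(\tau-t)=\frac{pt}\tau .
\]

Suppose next that $p>k\tau$. Put $\omega=1+(k-1)/\tilde n\le k$. Since $\tilde p\le\tilde nh$, \eqref{eq:star} yields
\[
\omega\Bigl(\tilde p+\frac Ek\Bigr)\le\omega\tilde p+E\le p+kt-\tau .
\]
The function $y\mapsto y(p+kt-y)$ increases on $[0,p/k]$, because $k\ge2$. Moreover $p/t\le n\le k^2/\tilde n$. Therefore
\[
\tau(p+kt-\tau)\le\frac pk\Bigl(p+kt-\frac pk\Bigr)=pt\Bigl(1+\frac{(k-1)p}{k^2t}\Bigr)\le pt\,\omega .
\]
The last two displays give the required inequality.
\end{proof}

\begin{lemma}\label{lem:C}
On two parallel arcs, a purely atomic strategy is safe for convex costs if and only if it satisfies \eqref{eq:C}.
\end{lemma}
\begin{proof}
For $t>0$, $p=P_\alpha(t)$ and $t<\tau\le y<p$, put
\[
Z(y)=m-y+Y(y),\qquad s(y)=\frac{m-y}{Z(y)},\qquad A(\tau)=m-p+Y(t)+\tau-t>0,
\]
\[
E(\tau,y)=Z(y)-A(\tau)=p-y-V(t,y)-(\tau-t),
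\]
\[
\Phi(\tau,y)=\frac{pt}\tau-y-s(y)E(\tau,y)=\frac{pt}\tau-m+A(\tau)s(y).
\]
Let $\Psi(y)$ be the right side minus the left side of \eqref{eq:C} at $(t,y)$. Since $(p-y)(y-t)/y=p+t-y-pt/y$, direct substitution gives
\begin{equation}\label{eq:ends}
\Phi(y,y)=\Psi(y)\ \text{ if }E(y,y)\ge0,\qquad
\Phi(\tau,y)=\frac y\tau\,\Psi(y)\ \text{ if }E(\tau,y)=0 .
\end{equation}
In the second case, the positive part in \eqref{eq:C} is $(\tau-y)_+=0$.

\emph{Sufficiency.} Suppose that $\alpha$ is unsafe. Lemma~\ref{lem:compare} with $\ta=\ba$ gives $t<\tau\le h<p$ with $E(\tau,h)\ge0$ and $\Phi(\tau,h)<0$. The function $Z$ is continuous and strictly decreasing, and $Z(p)<A(\tau)\le Z(h)$. Hence $E(\tau,\tau)\ge0$, and $E(\tau,h^+)=0$ for some $h^+\in[h,p)$.

As $Y$ is convex, each set $\{y<m:Y(y)\le\lambda(m-y)\}$ is an interval. Thus $1/s(y)=1+Y(y)/(m-y)$ is quasi-convex, and $s(h)\ge\min(s(\tau),s(h^+))$. It follows that $\Phi(\tau,\tau)<0$ or $\Phi(\tau,h^+)<0$. By \eqref{eq:ends}, condition \eqref{eq:C} fails at $(t,\tau)$ or at $(t,h^+)$.

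\emph{Necessity.} Suppose that \eqref{eq:C} fails at $(t,h)$. Then $V(t,h)<p-h$, so $\tau_0:=\min\bigl(h,\,p+t-h-V(t,h)\bigr)>t$. One of the two cases of \eqref{eq:ends} applies to $(\tau_0,h)$ and gives $\Phi(\tau_0,h)<0$. Take $\tau$ slightly below $\tau_0$. Then $t<\tau<h$, $E(\tau,h)>0$ and $\Phi(\tau,h)<0$.

Put $\rho=A(\tau)/Z(h)\in(0,1)$. For $\theta\in(0,1)$, define
\[
d_1=1,\qquad d_2=\frac1\theta-1,\qquad \tilde d_1=\frac\tau h,\qquad \tilde d_2=\frac\tau h\Bigl(\frac1{\rho\theta}-1\Bigr).
\]
One has $\tilde d_1<d_1$. Fix $\theta$ so close to $1$ that $d_2<\tilde d_2$. Let
\[
\xi_2=\theta(m-p+Y(t)),\qquad\tilde\xi_2=\rho\theta Z(h),\qquad\delta=\tilde\xi_2-\xi_2=\theta(\tau-t).
\]
Both loads lie in $[0,M]$. For small $\eta>0$, choose the costs as follows.
\begin{itemize}
\item $c_1$ has slope $\tilde d_1$ at $M-\tilde\xi_2$ and slope $d_1$ at $M-\xi_2$, and increases by $\delta-\eta$ between these points.
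\item $c_2$ has slope $d_2$ at $\xi_2$ and slope $\tilde d_2$ at $\tilde\xi_2$, and increases by $d_2\delta+\eta$ between these points.
\end{itemize}
Each secant slope lies strictly between the two prescribed slopes. Such functions therefore exist on $\mathbb R$ with continuous, positive, non-decreasing derivatives. Choose the additive constants so that both are nonnegative on $[0,M]$ and $c_2(\xi_2)-c_1(M-\xi_2)=t$.

The cost difference at $\tilde\xi_2$ is then $t+\delta/\theta=\tau$. So the thresholds at $\xi_2$ and $\tilde\xi_2$ are $t$ and $h$, and $\tilde d_1/(\tilde d_1+\tilde d_2)=\rho\theta$. By \eqref{eq:load}, $\xi_2$ and $\tilde\xi_2$ are the equilibrium loads of $\Gamma(\alpha)$ and $\Gamma(\ba)$. By \eqref{eq:cost},
\[
U(\alpha)-U(\ba)=m(\delta-\eta)+\theta(m-p)t-\rho\theta(m-h)\tau=-\theta\tau\,\Phi(\tau,h)-m\eta ,
\]
which is positive for small $\eta$.
\end{proof}

\subsection{Series-parallel networks with affine costs}
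Let $G$ be series-parallel with affine costs $b_r+d_r\xi$. For $q\ge0$, let $f(q)$ be the vector of equilibrium loads when there are only nonatomic players, of total weight $q$. Let $L(q)$ be the least path cost at $f(q)$, and let $L(q)+g_\pi(q)$ be the cost of path $\pi$. The following properties are standard (see \cite{Mil06,CDS19} for the dependence of nonatomic equilibria on the demand). A proof is included for completeness.

\begin{lemma}\label{lem:wardrop}
The functions $f$, $L$ and $g_\pi$ are continuous and piecewise affine, with finitely many pieces. Each coordinate of $f$ is non-decreasing, $L$ is strictly increasing and unbounded, and each $g_\pi$ is non-increasing and vanishes for large $q$.
\end{lemma}
\begin{proof}
The statement holds for one arc. It is preserved by series composition, where the functions $L$ add and so do the functions $g_\pi$.

For a parallel composition of $G_1$ and $G_2$, let $q_i(\lambda)$ be the inverse of $L_i$ for $\lambda\ge L_i(0)$, and $0$ otherwise. Then $L$ is the inverse of $q_1+q_2$ on $[\min_iL_i(0),\infty)$, and $G_i$ carries the flow $f_i(q_i(L(q)))$. For a path $\pi$ of $G_i$,
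\[
g_\pi(q)=g^i_\pi\bigl(q_i(L(q))\bigr)+\bigl(L_i(0)-L(q)\bigr)_+ .
\]
All the properties follow from these formulas.
\end{proof}

For a strategy $\alpha$ and $\beta\ge0$, put $t_\alpha(\beta)=0$ if $\beta\le T^0+\alpha^0$. Otherwise, let $t_\alpha(\beta)$ be the unique solution $t>0$ of
\begin{equation}\label{eq:market}
T^0+t+P_\alpha(t)+V(0,t)=\beta .
\end{equation}
Here $V(0,t)=\sum_{j=1}^{N-1}\min(T^j,t)$. Put $\Pi_\alpha(\beta)=t_\alpha(\beta)\,P_\alpha(t_\alpha(\beta))$. One may read $t_\alpha(\beta)$ as the price in a linear Cournot market where the weights are capacities, and $\Pi_\alpha(\beta)$ as the deputies' profit.

\begin{lemma}\label{lem:layers}
There are numbers $\kappa$, $\beta_1,\dots,\beta_J>0$ and $\gamma_1,\dots,\gamma_J\ge0$, depending only on the network, the costs and $M$, with the following property. For any $\alpha$, let $t_j=t_\alpha(\beta_j)$. At the CE of $\Gamma(\alpha)$, an atomic player of weight $w$ pays $w\kappa-\sum_j\gamma_jt_j\min(w,t_j)$, and a nonatomic player pays $\kappa-\sum_j\gamma_jt_j$. In particular,
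\begin{equation}\label{eq:decomp}
U(\alpha)=m\kappa-\sum_{j=1}^J\gamma_j\,\Pi_\alpha(\beta_j).
\end{equation}
For two parallel arcs with costs $\xi$ and $\xi+\beta$, $\beta>0$, one can take $J=1$, $\beta_1=\beta$ and $\gamma_1=\frac12$.
\end{lemma}
\begin{proof}
\emph{Step 1: layers.} Let $0=\beta_0<\dots<\beta_J<\beta_{J+1}=\infty$ delimit the affine pieces of $f$. On $(\beta_j,\beta_{j+1})$, the derivative of $f$ is a nonnegative unit flow $e_j$, called \emph{layer} $j$. Fix a path decomposition of each layer.

If $\pi$ is a path of layer $i$, all its arcs carry flow at $f(q)$ for $q>\beta_i$. Each of them therefore lies on a cheapest path, and so $\pi$ is itself a cheapest path. Thus $g_\pi=0$ on $[\beta_i,\infty)$. Taking $i=0$ shows that $L$, and hence every $g_\pi$, is affine on each piece. Denote their slopes on piece $j$ by $R_j$ and $-\sigma_{\pi j}\le0$. Then $\sigma_{\pi J}=0$ for all $\pi$, and $\sigma_{\pi j}=0$ if $\pi$ is a path of a layer $i\le j$.

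By definition, $\sum_{r\in\pi}d_re_{j,r}=R_j-\sigma_{\pi j}$. Also $g_\pi(0)=\sum_{j<J}\sigma_{\pi j}(\beta_{j+1}-\beta_j)$. So the cost of $\pi$ at any load vector $\sum_j\nu_je_j$ is
\begin{equation}\label{eq:path}
L(0)+\sum_{j=0}^JR_j\nu_j+\sum_{j<J}\sigma_{\pi j}\,(\beta_{j+1}-\beta_j-\nu_j).
\end{equation}
Write $\langle e,e'\rangle=\sum_rd_re_re'_r$. For $i\le j$, averaging over the paths of layer $i$ gives $\langle e_i,e_j\rangle=R_j$. Hence
\[
\gamma_j:=R_{j-1}-R_j=\langle e_{j-1}-e_j,\,e_{j-1}-e_j\rangle\ge0 .
\]
For $j<i$, the average of $\sigma_{\pi j}$ over layer $i$ is $R_j-\langle e_i,e_j\rangle=R_j-R_i$.

\emph{Step 2: the equilibrium.} Put $t_0=0$, $t_{J+1}=\infty$ and $w^0=T^0+\alpha^0$. Along layer $j$, let each atomic player of weight $w$ send $a_j(w)=\min(w,t_{j+1})-\min(w,t_j)$, and let the nonatomic players send $\min(w^0,\beta_{j+1})-\min(w^0,\beta_j)$. Let $\mu_j$ be the total sent along layer $j$. By the definition of $t_i$,
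\begin{equation}\label{eq:mu}
\sum_{j<i}\mu_j=\beta_i-t_i\qquad(0\le i\le J).
\end{equation}
The marginal cost of $\pi$ to a player of weight $w$ is \eqref{eq:path} with $\nu_j=\mu_j+a_j(w)$, where $w=0$ for a nonatomic player. By \eqref{eq:mu}, the last sum in \eqref{eq:path} then equals
\[
\sum_{j<J}\sigma_{\pi j}\bigl(t_{j+1}-t_j-a_j(w)\bigr)\ge0 .
\]
If the player uses layer $i$, then $w\ge t_i$; in the nonatomic case this is because $w^0>\beta_i$ forces $t_i=0$. The terms with $j<i$ thus vanish. For a path of layer $i$, the terms with $j\ge i$ vanish too. Every player therefore uses only paths of least marginal cost, and the flow is a CE.

\emph{Step 3: the costs.} By \eqref{eq:path} with $\nu_j=\mu_j$, the average cost of layer $i$ is
\[
\ell_i=L(0)+\sum_{j=0}^JR_j\mu_j+\sum_{j<i}(R_j-R_i)(t_{j+1}-t_j).
\]
Hence $\ell_i-\ell_{i-1}=\gamma_it_i$. By \eqref{eq:mu} and $\sum_j\mu_j=M$, one has $\ell_J=L(\beta_J)+R_J(M-\beta_J)=:\kappa$. Thus $\ell_i=\kappa-\sum_{j>i}\gamma_jt_j$. A nonatomic player pays $\ell_0$ and an atomic player pays $\sum_ia_i(w)\ell_i$, which gives the stated formulas. In the two-arc example, $R_0=1$ and $R_1=\frac12$.
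\end{proof}

\begin{lemma}\label{lem:A}
One has $\Pi_\alpha(\beta)\ge\Pi_{\ba}(\beta)$ for all $\beta>0$ if and only if $\alpha$ is purely atomic and satisfies \eqref{eq:A}. If $k=1$, only the trivial strategy has this property.
\end{lemma}
\begin{proof}
If $\alpha^0>0$, then $\Pi_\alpha(\beta)=0<\Pi_{\ba}(\beta)$ at $\beta=T^0+\alpha^0$.

Let $\alpha^0=0$, and write $t=t_\alpha(\beta)$, $h=t_{\ba}(\beta)$ and $p=P_\alpha(t)$. As $\beta$ varies, $t$ takes all nonnegative values. If $t=0$ or $t\ge m$, then $h=t$ and the two profits are equal. Let $0<t<m$, and put $g=\sqrt{pt}<m$. The inequality $pt\ge h\min(m,h)$ is equivalent to $h\le g$. The left side of \eqref{eq:market} for $\ba$ is strictly increasing, so $h\le g$ is equivalent to
\[
2g+V(0,g)\ge\beta-T^0=t+p+V(0,t).
\]
This is \eqref{eq:A} at $t$.

Finally, let $k=1$ and let $\alpha$ be nontrivial and purely atomic. For $t$ slightly below $m$ one has $p=m$ and $Y(t)=0$, so \eqref{eq:A} fails.
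\end{proof}

\subsection{Two obstructions}
In this subsection, $k\ge2$ and $\alpha$ is purely atomic with $n\ge2$ deputies. Let $w^*\ge m$ be the largest weight of an atomic opponent. An atomic player is \emph{heavy} if her weight is $w^*$, and \emph{light} otherwise. All deputies of $\alpha$ are light. The weights are fixed, and the estimates $O(\cdot)$ refer to $\eps\downarrow0$.

\begin{lemma}\label{lem:three}
On three parallel arcs, there are convex costs, two affine and one quadratic, for which $U(\alpha)>U(\ba)$. If at least two opponents are heavy, there are also such costs for which $\alpha$ strictly lowers the cost of player $N$ and of every atomic opponent.
\end{lemma}
\begin{proof}
Let $W=M-T^0$, $u_1=\xi_1-T^0-W/2$ and $u_2=\xi_2-W/2$. Take
\[
c_1=M+u_1+\tfrac12a_1u_1^2,\qquad c_2=M+\eps+u_2+\tfrac12a_2u_2^2,\qquad c_3=b+\xi_3,
\]
where $\{a_1,a_2\}=\{0,\frac1{2M}\}$ and $b>0$ is chosen below. Assumption~\ref{as:cost} holds. Write $d_r=1+a_ru_r$ and $\Delta=c_2-c_1$. Let $\nu$ be the number of atomic players, which is $N$ in $\Gamma(\ba)$ and $N+n-1$ in $\Gamma(\alpha)$. Let $g$ be the number of heavy players in the game considered.

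\emph{Step 1: candidate flows.} Let $0\le\eta\le\eps^{3/2}$. The nonatomic players take arc 1. Each heavy player sends $\eta/g$ on arc 3, and the light players send nothing there. Each atomic player divides the rest $v$ of her stock between arcs 1 and 2 so as to equalize her marginal costs:
\[
x_1=\frac{d_2v+\Delta}{d_1+d_2},\qquad x_2=\frac{d_1v-\Delta}{d_1+d_2}.
\]
These flows produce the loads at which they are evaluated if and only if
\[
u_1+u_2=-\eta,\qquad d_1\Bigl(\frac W2+u_1\Bigr)-d_2\Bigl(\frac W2+u_2\Bigr)-\nu\Delta=0 .
\]
Eliminate $u_2$, and put $S=2+(a_1+a_2)W/2$. At $(u_1,\eps,\eta)=0$, the left side of the second equation vanishes, and its derivatives in $u_1$ and $\eps$ are $S+2\nu$ and $-\nu$. The implicit function theorem gives a solution with
\[
u_1=\frac{\nu\eps}{S+2\nu}+O(\eps^{3/2}),\qquad \Delta=\frac{S\eps}{S+2\nu}+O(\eps^{3/2})>0 .
\]
In particular, $x_1$ and $x_2$ equal $v/2+O(\eps)$ and are positive. Averaging the marginal costs on arcs 1 and 2 of a player of weight $w$, one finds their common value
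\begin{equation}\label{eq:lambda}
\lambda(w)=M+\frac{w+\eps}2+\frac w4\,(a_1-a_2)\,\frac{\nu\eps}{S+2\nu}+O(\eps^{3/2}).
\end{equation}

\emph{Step 2: the equilibria.} The ratio $\nu/(S+2\nu)$ is strictly increasing in $\nu$. Of the two games, call \emph{high} the one in which $(a_1-a_2)\nu/(S+2\nu)$ is larger, and \emph{low} the other. In the high game take $\eta=\eps^{3/2}$, and define $b=\lambda(w^*)-\eta-\eta/g$ from the values in that game. In the low game take $\eta=0$.

In the high game, the marginal cost of a heavy player on arc 3 is exactly $\lambda(w^*)$. In the low game, \eqref{eq:lambda} shows that $b-\lambda(w^*)$ is a positive multiple of $\eps$ plus $O(\eps^{3/2})$, so the heavy players have no reason to use arc 3. As $b\to M+w^*/2$, neither do the light or nonatomic players, in either game. For small $\eps$, the two candidate flows are therefore the CEs.

\emph{Step 3: the costs.} On arcs 1 and 2, an atomic player pays
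\[
v\,\frac{c_1+c_2}2-\frac{(x_1-x_2)\Delta}2=v\Bigl(M+\frac{\eps-\eta}2\Bigr)+O(\eps^2),
\]
and arc 3 costs $M+w^*/2+O(\eps)$. So an atomic player of weight $w$, heavy or light, pays in total
\begin{equation}\label{eq:three}
w\Bigl(M+\frac\eps2\Bigr)-\frac w2\,\eta^-+O(\eps^2),
\end{equation}
where $\eta^-$ is the flow that the \emph{other} players send on arc 3.

If $a_1<a_2$, the high game is $\Gamma(\ba)$. Some opponent is heavy, so $\eta^-\ge\eps^{3/2}/2$ for player $N$. By \eqref{eq:three}, $U(\alpha)-U(\ba)\ge m\eps^{3/2}/4+O(\eps^2)>0$.

If $a_1>a_2$, the high game is $\Gamma(\alpha)$. With at least two heavy opponents, $\eta^-\ge\eps^{3/2}/2$ for every atomic player of that game. The second statement follows from \eqref{eq:three}.
\end{proof}

The next lemma allows constant costs on some arcs. Lemma~\ref{lem:embed} will remove them.

\begin{lemma}\label{lem:wheat}
On the Wheatstone network, there are costs $b_r+d_r\xi$ with $b_r,d_r\ge0$ for which the equilibrium costs are unique and $U(\alpha)>U(\ba)$.
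\end{lemma}
\begin{proof}
Let $j\ge1$ be the number of heavy opponents. Let $\iota=1$ if $m=w^*$, and $\iota=0$ otherwise. Put $l=N-j+n$ and $d=2l$. Arcs $OA$, $BD$, $OB$, $AD$ and $AB$ have costs $\xi$, $d\xi$, $b_1$, $b_2$ and $0$ respectively, where
\[
b_1=M+w^*-(j+\iota+1)\eps,\qquad b_2=d\bigl(T^0+(N+1)\eps\bigr).
\]
A flow of weight $w$ is determined by its values $q_1$ on $OA$ and $q_2$ on $BD$, subject to $q_1,q_2\le w\le q_1+q_2$. By fact (c) of Section~\ref{sec:model}, the CE is unique. Put $H_1=b_1-\xi_{OA}$ and $H_2=b_2-d\xi_{BD}$. An atomic player pays
\[
w(b_1+b_2)-q_1H_1-q_2H_2 ,
\]
and the gradient of this cost in her own flow is $(q_1-H_1,\ dq_2-H_2)$. In both flows below, the nonatomic players take $OABD$. This is the cheapest path because $H_1,H_2>0$.

In $\Gamma(\ba)$, let each heavy player choose $(w^*-\eps,\eps)$, and each light player, of weight $w$, choose $(w,\eps)$. Then $H_1=w^*-\eps$ and $H_2=d\eps$. The gradient of a heavy player is zero. For small $\eps$, that of a light player has a negative first coordinate and a zero second one, and her $q_1$ is maximal. So this is the CE. Since $\iota w^*=\iota m$,
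\[
U(\ba)=m(b_1+b_2-w^*)+m(1+\iota)\eps+O(\eps^2).
\]

In $\Gamma(\alpha)$ there are $j$ heavy and $l-1$ light players. Put
\[
z=\frac{2(n-1)-\iota}{3j+1+2l}\in(0,1),\qquad v=\frac{l-n+1+jz}{l}>0 .
\]
Let each heavy player choose $\bigl(w^*-(1-z)\eps,\,(1-z)\eps\bigr)$ and each light player choose $(w,v\eps)$. Then $H_1=w^*-(1+\iota+jz)\eps$ and $H_2=dv\eps$. The light players are at their optimum as before. The gradient of a heavy player is
\[
\eps\,\bigl(\iota+(j+1)z,\ \ 2(n-1)-2(j+l)z\bigr).
\]
By the choice of $z$, its coordinates are equal and positive. Her $q_1+q_2$ is minimal, so she too is at her optimum. This is the CE, and
\[
U(\alpha)=m(b_1+b_2-w^*)+m(1+\iota+jz)\eps+O(\eps^2).
\]
Hence $U(\alpha)-U(\ba)=mjz\,\eps+O(\eps^2)>0$ for small $\eps$.
\end{proof}

\subsection{Embedding and proofs of the theorems}
Say that $G$ \emph{contains} a network $H$ if the arcs of $H$ can be identified with some arcs of a subnetwork $G'$ of $G$, with terminals $O$ and $D$, in such a way that $\pi\mapsto\pi\cap H$ is a bijection from the paths of $G'$ to those of $H$.

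\begin{lemma}\label{lem:graph}
1. A network with at least two paths contains two parallel arcs.

2. A series-parallel network that is not a binary chain contains three parallel arcs.

3. A network that is not series-parallel contains the Wheatstone network.
\end{lemma}
\begin{proof}
1. Take a path $\pi$, and follow another path from its first arc outside $\pi$ until it first meets $\pi$ again. By acyclicity, the union of $\pi$ and this segment has exactly two paths, each with an arc of its own.

2. Write the network as a series of blocks, each a single arc or a parallel composition of two networks. As it is not a binary chain, some block has a component with at least two paths. Keep two paths of that component as in part 1, one path of the other component, and one path of every other block. This leaves exactly three paths, each with an arc of its own.

3. An acyclic directed multigraph with one source and one sink is series-parallel if and only if it has no subgraph that is a subdivision of the Wheatstone network \cite{Duf65,VTL82}. Take such a subdivision and join it to $O$ and $D$ by directed paths. By acyclicity, these paths are disjoint and meet the subdivision only at its ends. Then select one arc in each of its five branches.
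\end{proof}

\begin{lemma}\label{lem:embed}
Let $G$ contain $H$. Suppose that each arc of $H$ has a convex or nonnegative constant cost, and that $U(\alpha)$ and $U(\ba)$ are uniquely determined in $H$ and differ. Then there are convex costs on $G$ for which the same strict inequality holds, whichever CEs are played. If the costs on $H$ are affine or constant, those on $G$ can be taken affine.
\end{lemma}
\begin{proof}
Keep the costs on $H$. Give cost $0$ to the other arcs of $G'$, and give the arcs outside $G'$ a constant cost larger than $\sum_{r\in H}[c_r(M)+Mc_r'(M)]$. No CE uses an arc outside $G'$, so the CEs are those of $H$.

Now add $\eta\xi$ to every cost, with $\eta>0$. The path flows range over a compact set, and the equilibrium conditions are closed. So every limit point of CEs as $\eta\to0$ is a CE for $\eta=0$. Player $N$'s costs therefore converge to their values in $H$, uniformly over the CEs, and a small $\eta$ will do.
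\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:square}}]
For a binary chain, apply Lemma~\ref{lem:square} to each two-branch block and add, using fact (b) of Section~\ref{sec:model}. For a series-parallel network with affine costs, first apply Lemma~\ref{lem:square} to two arcs with costs $\xi$ and $\xi+\beta$. By Lemma~\ref{lem:layers}, this gives $\Pi_\alpha(\beta)\ge\Pi_{\ta}(\beta)$ for every $\beta>0$. Then \eqref{eq:decomp} gives $U(\alpha)\le U(\ta)$. The last statement is the case $\ta=\ba$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:class}}]
The conditions of part 1 are sufficient by Lemmas~\ref{lem:layers} and~\ref{lem:A}. Those of part 2 are sufficient by Lemma~\ref{lem:C} and fact (b).

Conversely, let $\alpha$ be nontrivial and safe for affine costs in $G$. By Lemmas~\ref{lem:graph} and~\ref{lem:embed}, it is safe for affine costs on two parallel arcs. By Lemmas~\ref{lem:layers} and~\ref{lem:A}, it is purely atomic, \eqref{eq:A} holds, and $k\ge2$. By Lemmas~\ref{lem:wheat} and~\ref{lem:embed}, $G$ does not contain the Wheatstone network, so it is series-parallel.

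Let $\alpha$ be safe for convex costs. It is then safe for affine costs, so the conclusions above hold. By Lemmas~\ref{lem:three} and~\ref{lem:embed}, $G$ does not contain three parallel arcs, so it is a binary chain. By Lemma~\ref{lem:embed}, $\alpha$ is safe for convex costs on two parallel arcs, and Lemma~\ref{lem:C} gives \eqref{eq:C}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:exact}}]
A safe strategy is purely atomic by Theorem~\ref{thm:class}. For a purely atomic $\alpha$ with $n$ deputies and for small $\beta-T^0>0$, \eqref{eq:market} gives $t_\alpha(\beta)=(\beta-T^0)/(N+n)$. Hence
\[
\Pi_\alpha(\beta)-\Pi_{\ba}(\beta)=(\beta-T^0)^2\,\frac{(n-1)(N^2-n)}{(N+n)^2(N+1)^2}.
\]
By Lemmas~\ref{lem:layers}, \ref{lem:graph} and~\ref{lem:embed}, $\alpha$ is strictly harmful for some affine costs on $G$ if $n>N^2$, and strictly profitable for some if $1<n<N^2$. This proves part 1. Part 2 follows from part 1 and Theorem~\ref{thm:square} with $k=N$. For part 3, the proof of Theorem~\ref{thm:class} shows that $k\ge2$ is necessary. If $k\ge2$, the equal division among $k$ deputies is safe by Theorem~\ref{thm:square}, and $1<k<N^2$.
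\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opp}}]
Since $P_\alpha\ge P_{\ba}$, \eqref{eq:market} gives $t_\alpha(\beta)\le t_{\ba}(\beta)$ for all $\beta$. By Lemma~\ref{lem:layers}, every opponent's cost is non-increasing in each $t_j$. This proves part 1. Part 2 is the second statement of Lemma~\ref{lem:three}.
\end{proof}

\end{document}
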